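# Randomly-oriented Random Forests with Balanced Greedy Splits Adapt to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one random rotation makes random forests with balanced splits adapt to the intrinsic dimension of the data, however the splits use the labels. The inputs may have any atomless distribution on a compact set of Assouad-type dimension $d$ in $\mathbb R^n$. The labels are bounded and the regression function is Lipschitz. Each split chooses among $q$ random coordinates and leaves at least an $\alpha$ fraction of the points on each side. If $d\ge3$ and $q$ is at most a small constant times $\alpha n/d^2$, then with $m$ samples and a suitable leaf size the forest attains the minimax rate $m^{-2/(2+d)}$, up to a logarithm that disappears for honest trees. For integer $d$, a polynomial rate holds for every $q\le n-d$. This threshold is exact for the class of all balanced rules, and we determine the worst-case exponent within a factor $O(d/\alpha)$. Without the rotation, the minimax bound fails even for data on two line segments.

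**Keywords and phrases** Random Forests, k-d Tree, Intrinsic Dimension, Random Rotation

## 1 Introduction

Recursive partitioning by axis-parallel cuts underlies both the k-d tree [6] and Breiman's random forest [9]. A k-d tree cuts at a median. A tree in a random forest draws a random subset of the coordinates at each cell and takes the cut that best fits the labels (the CART rule). Both are routinely applied to data with many coordinates.

A common explanation for their success is that such data have low intrinsic dimension. We use the following form of Assouad's notion [2].

▶ **Definition 1.** Let $a,d\ge1$. A set $K\subseteq\mathbb R^n$ is *$(a,d)$-homogeneous* if for all $0<r\le R$, every subset of $K$ of diameter at most $R$ can be covered by at most $(aR/r)^d$ sets of diameter at most $r$.

A set of doubling dimension $d$ is $(4,d)$-homogeneous. A compact smooth $d$-dimensional submanifold is $(a,d)$-homogeneous for some $a$. The definition also covers sparse vectors and many fractals.

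Dasgupta and Freund [11] proved that random projection trees halve the diameter of such data in $O(d\log d)$ levels, with $d$ the doubling dimension (see also [12]). Kpotufe [14] derived regression rates with $O(d\log d)$ in place of the dimension. Vempala [20] showed that axis-parallel cuts suffice if the data are first rotated at random and the number of points is at most exponential in $n$. All three analyses prescribe the position of the cuts and use its randomness. They do not apply when the labels decide where to cut.

For random forests, the known guarantees are mainly of three kinds.

- Some restrict the regression function so that greedy cuts make progress. They assume additivity [18, 13] or a lower bound on the gain of the best cut [10, 21].
- Some obtain minimax rates by ignoring the labels when cutting [16, 17]. The rates in [17] adapt to a linear subspace containing the data.
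- Some require balanced cuts and force every coordinate to be cut often [15, 22, 24]. The resulting exponents are $O(1/n)$. The bound of [24] is minimax in the ambient dimension when all cuts are medians, which again ignore the labels.

Optimal rates in the ambient dimension have also been tied to conditions on the shape of the cells [7, 25]. For the cyclic median k-d tree, Bazzani and Dasgupta [5] bound the expected leaf diameter with exponent $1/n$ and ask about low intrinsic dimension. Rotating the data before growing trees was studied experimentally in [8].

In this paper we show that Vempala's preprocessing step works for every balanced splitting rule, including greedy ones. Throughout, $K\subset\mathbb R^n$ is compact and $(a,d)$-homogeneous with diameter at most $1$, and $\mu$ is an atomless probability measure on $K$. We observe $m\ge2$ independent copies $(X_t,Y_t)$ of a pair with $X\sim\mu$ and $Y\in[0,1]$. The goal is to estimate $f(x)=\mathsf E[Y\mid X=x]$ in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$.

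The forest $\hat f$ is defined in Section 2. Its parameters are the number $q$ of coordinates offered to each split (often called *mtry*), the balance $\alpha\in(0,1/3]$, and the leaf size $k$. We write $c_0,c_1,\dots$ for absolute constants and assume
$$c_1\alpha^{-1}\ln (m)\ln(qm)\le k\le m.\tag{1}$$

▶ **Theorem 2 (Main).** *Let $d\ge3$ and $n\ge c_0d^2q/\alpha$, and let $f$ be $\lambda$-Lipschitz. For every splitting rule and any number of trees, the Randomly-oriented Forest satisfies*
$$\mathsf E\|\hat f-f\|_\mu^2\le\Big(\frac{adq}{\alpha}\Big)^{c_2}\lambda^2\Big(\frac km\Big)^{2/d}+\frac{c_3\ln(qm)}{k}.$$
*If the rule is honest, the factor $\ln(qm)$ can be omitted.*

Optimizing over $k$ gives error $O((\ln m/m)^{2/(2+d)})$, and $O(m^{-2/(2+d)})$ for honest rules. The latter is the minimax rate already on a $d$-dimensional cube [19]. The bound does not involve $n$, and one basis serves for arbitrarily large $m$. We assume no density for $\mu$, no smoothness of $K$, and nothing about the gain of a cut. The condition on $n$ can always be met by appending zero coordinates before rotating.

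A common default in regression is $q=n/3$, which Theorem 2 does not cover. For larger $q$ and integer $d$, the behavior is governed by the probability that $q$ random coordinates avoid $d$ given ones,
$$p=\binom{n-d}{q}\Big/\binom nq .$$

▶ **Theorem 3.** *Let $d$ be an integer, $q\le n-d$ and $\epsilon=\alpha p/(2d+1)$.*

*(a) For every splitting rule and every $\lambda$-Lipschitz $f$,*
$$\mathsf E\|\hat f-f\|_\mu^2\le C(a,d,n)\,\lambda^2(k/m)^{\epsilon}+c_3\ln(qm)/k .$$
*In particular, $k=\lceil m^{\epsilon/(1+\epsilon)}\rceil$ gives error $O(m^{-\alpha p/(2d+2)})$.*

*(b) Given $\mu$, $q$ and $\alpha$, almost every basis has the following property. For every conditional law of $Y\in[0,1]$ and every splitting rule, the expected error in that basis tends to zero whenever $k/m\to0$ and $k/\ln^2m\to\infty$.*

Thus the balanced CART forest with $q=n/3$ is consistent for all regression functions, in almost every basis, as soon as $d\le2n/3$. In both theorems the regression function may be chosen after the basis is known. For example, it may be a pure interaction of the rotated coordinates.

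Our last theorem shows that both the rotation and the dependence on $p$ are needed.

▶ **Theorem 4.** *(a) Let $q\le n/2$, and use the standard basis instead of a random one. There is a distribution on two line segments, with $3$-Lipschitz $f$, on which every splitting rule has expected error at least $m^{-3q/(\alpha n)}/128$.*

*(b) Let $d<n$ be an integer and $p\le1/2$. There are a distribution on a $d$-dimensional sphere, with $1$-Lipschitz $f$, and a splitting rule for which the Randomly-oriented Forest has expected error at least $c(d)\,m^{-4p}$, where $c(d)>0$.*

*Both bounds hold for any number of trees and any $k$ satisfying (1).*

So for $p\le1/2$, the exponent that can be guaranteed for all balanced rules lies between $\alpha p/(2d+2)$ and $4p$. If $q>n-d$, then $p=0$ and consistency can fail. Since $p\le e^{-qd/n}$, Theorem 2 cannot extend to $q>n\ln(2d+4)/d$.

We take the random rotation from [20]. Following a pair of small balls down the tree is an idea of [11]. The dimension count in Theorem 3 is a quantitative form of the fact that $d+1$ generic coordinates determine almost every point of a $d$-dimensional set [4]. Uniform control of data-dependent leaves is in the spirit of [23].

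The main new step is an induction over scales. Following pairs from the root loses a constant factor at each level, and hence a power of $m$. The induction confines this loss to the last levels of the tree.

Two limitations should be stated. The balance condition is common in the theory of forests, but it is not part of Breiman's original algorithm, and we do not remove it. Also, our absolute constants are large and have not been optimized.

## 2 Algorithm

The algorithm appears in Figure 1. A *cell* is the region of $\mathbb R^n$ belonging to a node of a tree, and $|C|$ is the number of sample points in the cell $C$.

> **Randomly-oriented Forest.**
> 1. Draw a uniformly random orthonormal basis $V=(v_1,\dots,v_n)$.
> 2. Build each tree by calling Grow$(\mathbb R^n)$.
> 3. A tree predicts at $x$ the mean label in the leaf containing $x$. Let $\hat f(x)$ be the average over the trees.
>
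> **Grow$(C)$.** If $|C|<2k$, make $C$ a leaf. Otherwise:
> 1. Draw a fresh uniformly random set of $q$ coordinates, the *offer* at $C$.
> 2. The splitting rule selects an offered $i$ and a threshold $\theta$. Both $C^-=\{x\in C:\langle x,v_i\rangle\le\theta\}$ and $C^+=C\setminus C^-$ must contain at least $\max(k,\alpha|C|)$ sample points.
> 3. Call Grow$(C^-)$ and Grow$(C^+)$.

**Figure 1** The Randomly-oriented Forest

Since $\mu$ has no atoms, the sample points almost surely differ in every coordinate, and then the median cut is always allowed. We ignore the exceptional null event.

A *splitting rule* is any measurable way of making the choice in step 2. It may use $V$, the whole labeled sample, an independent random seed, and the offers at $C$ and its ancestors. The CART rule takes the allowed cut that most reduces the squared error.

A rule is *honest* if it does not use $Y_1,\dots,Y_m$. Its seed may contain a second labeled sample, so this includes the greedy double-sample trees of [22].

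Our upper bounds are proved for one tree and pass to the forest by convexity. They therefore also apply when each tree uses a subsample drawn without replacement, with $m$ the size of the subsample.

## 3 Analysis

### 3.1 Outline

The core of the analysis is geometric. Write $\Delta(C)=\operatorname{diam}(C\cap K)$. For $N\ge1$, define the *cost* of a tree to be
$$\sum_{\text{leaves }C}\min\big(\mu(C),1/N\big)\,\Delta(C)^2 .$$
Call a measurable function $Z(V)$ an *$N$-bound* if the expected cost, over the offers alone, is at most $Z(V)$ for every basis $V$, every $k$, every sample with $k\le m\le Nk$, and every rule and seed.

▶ **Theorem 5.** *For every $N\ge1$:*

*(a) if $d\ge3$ and $n\ge c_0d^2q/\alpha$, there is an $N$-bound with $\mathsf EZ\le(adq/\alpha)^{c_4}N^{-2/d}$;*

*(b) if $d$ is an integer and $q\le n-d$, there is an $N$-bound with $\mathsf EZ\le C(a,d,n)N^{-\epsilon}$.*

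We treat the rule as an adversary. It can keep a particular pair of distant points together, so we bound the *number* of large cells. Suppose a cell meets two small, distant pieces of $K$. Both children can meet both pieces only if the pieces overlap in the coordinate being cut. In a random basis there are few such coordinates, and they are not always offered. This is enough for part (b).

For part (a), we count cells of diameter about $\delta$ by dividing the tree into an upper and a lower part. A cut through a cell much larger than $\delta$ crosses only a small share of the nearby pieces of size $\delta$, wherever the threshold is placed. By induction there are few such cells. So the upper part breaks each piece into few fragments on average, and we need to follow pairs only through the shallow lower part.

Since $n$ is fixed, the basis may be badly aligned with $K$ at some places and scales. We discard those places separately for each scale.

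### 3.2 Preliminaries

Put $b=4a$.

▶ **Lemma 6.** *For each $\delta>0$ there is a finite Borel partition $\mathcal P(\delta)$ of $K$ into pieces of diameter at most $\delta$ such that, for $R\ge\delta$, any subset of $K$ of diameter at most $R$ meets at most $(bR/\delta)^d$ pieces.*

**Proof.** Take a maximal set of centers in $K$ with pairwise distances greater than $\delta/2$. Assign each point to its nearest center, breaking ties by a fixed order. The centers of the pieces meeting the given subset form a set of diameter at most $2R$. Cover this set by at most $(4aR/\delta)^d$ sets of diameter at most $\delta/2$. Each contains at most one center. ◀

▶ **Lemma 7.** *Fix $z\ne0$, $\tau>0$, a coordinate $i$ and a set $J$ of $h$ coordinates. Then*
$$\Pr\big(|\langle z,v_i\rangle|>\tau\|z\|/\sqrt n\big)\le2e^{-\tau^2/2},$$
$$\Pr\big(|\langle z,v_j\rangle|\le\tau\|z\|/\sqrt n\ \text{ for all }j\in J\big)\le2(2\tau)^h .$$

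**Proof.** The first bound is the standard estimate for spherical caps [3]. For the second, the coordinates of $z/\|z\|$ are distributed as $g/\|g\|$ for a standard Gaussian vector $g$. The event $\|g\|^2\le2n$ is independent of $g/\|g\|$ and has probability at least $1/2$. Together with the event in question it implies $|g_j|\le\sqrt2\,\tau$ for all $j\in J$, which has probability at most $(2\tau)^h$. ◀

We also use the relative deviation inequality of Vapnik and Chervonenkis, as proved in [1].

▶ **Lemma 8.** *Let $\mathcal C$ be a suitably measurable family of sets that cuts out at most $\Pi$ subsets from any $2m$ points. For $m$ independent samples from $\mu$ and $\eta>0$,*
$$\Pr\Big(\exists C\in\mathcal C:\ \mu(C)-|C|/m>\eta\sqrt{\mu(C)}\Big)\le4\Pi e^{-m\eta^2/4}.$$

For $B\subseteq K$, let $I_i(B)$ be the smallest closed interval containing $\{\langle x,v_i\rangle:x\in B\}$. Two sets $B,B'$ *overlap* in coordinate $i$ if $I_i(B)$ and $I_i(B')$ intersect. We will use two facts about the tree.

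**(F1)** If both children of a cut $(i,\theta)$ meet $B$, then $\theta\in I_i(B)$. Hence, unless $B$ and $B'$ overlap in coordinate $i$, at most one child meets both of them.

**(F2)** A child has at most a $1-\alpha$ fraction of its parent's points. Hence the subtree below $C$ has height at most $\alpha^{-1}\ln(|C|/k)$.

### 3.3 Projection properties

The first property is the chaining bound of [11, 20], restated for Definition 1.

▶ **Lemma 9.** *If $B\subseteq K$ has diameter at most $\delta$ and $t\ge512ad$, then $I_i(B)$ is longer than $t\delta/\sqrt n$ with probability at most $e^{-t}$.*

**Proof.** For $j\ge0$, choose a set $A_j\subseteq B$ of at most $(a2^j)^d$ points such that every point of $B$ is within $2^{-j}\delta$ of $A_j$. Take $A_0$ to be a single point. For $j\geq 1$, link each point of $A_j$ to its nearest point in $A_{j-1}$.

Suppose that for each $j$, all links from $A_j$ project to length at most $(jt/8)2^{1-j}\delta/\sqrt n$. Summing over $j$, every point of $B$ projects within $t\delta/(2\sqrt n)$ of the projection of $A_0$. By Lemma 7, the supposition fails with probability at most
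$$\sum_{j\ge1}2(a2^j)^de^{-j^2t^2/128}\le\sum_{j\ge1}e^{-3jt}\le e^{-t}.\qquad◀$$

From here until the end of the proof of Lemma 12, assume $d\ge3$ and $n\ge c_0d^2q/\alpha$, with $c_0=5\cdot10^7$. Fix $N\ge1$ and set
$$r=N^{-1/d},\qquad H=(adq/\alpha)^{c_5d},\qquad\gamma=\frac{\alpha}{5000\,dq}.$$
An integer $j\ge0$ is a *scale* if $2^{-j}\ge r$. For each scale let
$$\delta_j=2^{-j},\qquad\mathcal P_j=\mathcal P(\delta_j),\qquad u_j=H\delta_j/r,\qquad\rho_j=u_j^{-1/(256d)}.$$
Note that $u_j\ge H$. Every inequality below that we justify by "$u\ge H$" requires only that $u^{1/d}$ exceed a fixed power of $adq/\alpha$, a number that is at least $9$. We choose $c_5$ large enough for all of them.

For $Q\in\mathcal P_j$, let $Q^+$ be the set of points of $K$ within distance $\delta_j$ of some point of $Q$. Its diameter is at most $3\delta_j$.

A *pair of $Q$* consists of two pieces $B,B'\in\mathcal P(\rho_j\delta_j)$ that both meet $Q^+$ and contain points $y\in B$, $y'\in B'$ with $\|y-y'\|>\delta_j/2$. By Lemma 6, the number of pairs of $Q$ is at most
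$$(3b/\rho_j)^{2d}=(3b)^{2d}u_j^{1/128}.\tag{2}$$
Call $Q$ *separated* if each of its pairs overlaps in at most $\gamma n$ coordinates.

▶ **Lemma 10.** *A piece $Q\in\mathcal P_j$ fails to be separated with probability at most $u_j^{-3}$.*

**Proof.** Write $u=u_j$ and $t=\rho_j^{-1/2}=u^{1/(512d)}$. Fix a pair $B,B'$ and points $y,y'$ as above. If the pair overlaps in coordinate $i$, then either one of $I_i(B),I_i(B')$ is longer than $t\rho_j\delta_j/\sqrt n$, or
$$|\langle y-y',v_i\rangle|\le\frac{2t\rho_j\delta_j}{\sqrt n}\le\frac4t\cdot\frac{\|y-y'\|}{\sqrt n}.$$

Since $u\ge H$, Lemma 9 applies. By Markov's inequality, more than $\gamma n/2$ coordinates are of the first kind with probability at most $4e^{-t}/\gamma\le t^{-2048d}=u^{-4}$, again using $u\ge H$.

Let $h=\lceil\gamma n/2\rceil$. Our assumption on $n$ gives $h\ge5000d$. By Lemma 7 and $u\ge H$, at least $h$ coordinates are of the second kind with probability at most
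$$2\binom nh\Big(\frac8t\Big)^h\le2\Big(\frac{16e}{\gamma t}\Big)^h\le2t^{-h/2}\le2u^{-4}.$$
A union bound over the pairs gives $3(3b)^{2d}u^{1/128-4}\le u^{-3}$, as $u\ge H$. ◀

The next property concerns all thresholds at once. Let $l<j$ be scales with $w=\delta_l/\delta_j\ge u_j^{32}$. For $Q\in\mathcal P_l$, put
$$M_i(Q,j)=\max_\theta\ \#\{B\in\mathcal P_j:\ B\text{ meets }Q^+\text{ and }\theta\in I_i(B)\}.$$
Call $Q$ *$j$-spread* if
$$\frac qn\sum_{i=1}^nM_i(Q,j)^2\le w^{2d-1/8}.$$

▶ **Lemma 11.** *Such a piece $Q$ fails to be $j$-spread with probability at most $11q(3b)^{2d}w^{-1/8}$.*

**Proof.** At most $(3bw)^d$ pieces of $\mathcal P_j$ meet $Q^+$. Choose a point in each. The quantity $M_i(Q,j)^2$ is at most the number of ordered pairs of these pieces, equal or not, that overlap in coordinate $i$.

Each chosen point has at most $(2b\sqrt w)^d$ chosen points within distance $\sqrt w\,\delta_j$. Consider two pieces whose chosen points $y,y'$ are farther apart, and let $t=w^{1/4}\ge512ad$. If they overlap, then either one of their intervals is longer than $t\delta_j/\sqrt n$, or
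$$|\langle y-y',v_i\rangle|\le(2/t)\|y-y'\|/\sqrt n .$$
By Lemmas 9 and 7, this has probability at most $2e^{-t}+8/t\le10/t$. Therefore
$$\mathsf E\,M_i(Q,j)^2\le(3bw)^{2d}\big(w^{-d/2}+10w^{-1/4}\big)\le11(3b)^{2d}w^{2d-1/4}.$$
Markov's inequality completes the proof. ◀

Call $x\in K$ *$j$-regular* if

- the piece of $\mathcal P_j$ containing $x$ is separated, and
- for every scale $l$ with $\delta_l\ge u_j^{32}\delta_j$, the piece of $\mathcal P_l$ containing $x$ is $j$-spread.

The bounds of Lemma 11 form a geometric series in $l$, with sum at most $143q(3b)^{2d}u_j^{-4}$. This is at most $u_j^{-3}$, as $u_j\ge H$. So a given $x$ fails to be $j$-regular with probability at most $2u_j^{-3}$.

Let $F_j$ be the set of points that are $l$-regular for all $l\le j$. These sets depend on $V$, but not on the sample, the rule or the offers. We have $F_j\subseteq F_l$ for $l\le j$, and
$$\mathsf E\,\mu(K\setminus F_j)\le\sum_{l\le j}2u_l^{-3}\le3u_j^{-3}.\tag{3}$$

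### 3.4 Proof of Main Theorem

Say that a cell has *rank* $j$ if $\delta_j/2<\Delta(C)\le\delta_j$. The proof rests on two lemmas, whose proofs follow the main argument.

▶ **Lemma 12 (Few large cells).** *Fix $V$, a sample with $k\le m\le Nk$, a rule and its seed. For a scale $j$, let $\nu_j$ be the expected number of cells, internal or leaf, that have rank $j$ and meet $F_j$. Then $\nu_j\le\delta_j^{-d}u_j^{1/32}$.*

▶ **Lemma 13 (From cost to error).** *For any $d$ and $q\le n$, assume (1), let $m/k\le N\le2m/k$, and let $Z$ be an $N$-bound. For every $\lambda$-Lipschitz function $g$ on $K$,*
$$\mathsf E\big[\|\hat f-f\|_\mu^2\mid V\big]\le32\lambda^2Z(V)+20\|f-g\|_\mu^2+c_3\ln(qm)/k .$$
*For honest rules the factor $\ln(qm)$ can be omitted.*

We first deduce Theorem 5(a). Leaves with $\Delta(C)\le H^{1/d}r$ contribute at most $H^{2/d}r^2$ to the cost. Every other leaf has a rank $j$ with $x_j:=\delta_j/r>H^{1/d}$, so $j$ is a scale.

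The leaves of rank $j$ that miss $F_j$ contribute at most $\delta_j^2\mu(K\setminus F_j)$. By Lemma 12, the expected contribution of those that meet $F_j$ is at most
$$\frac{\delta_j^2\nu_j}{N}\le r^2x_j^{2-d}(Hx_j)^{1/32}\le r^2x_j^{2-d+(d+1)/32}\le r^2x_j^{-7/8},$$
where we used $d\ge3$. These terms sum to at most $3r^2$. Hence
$$Z(V)=(H^{2/d}+3)r^2+\sum_{\text{scales }j}\delta_j^2\,\mu(K\setminus F_j)$$
is an $N$-bound. By (3), the last sum has expectation at most $3r^2H^{-3}\sum_j r/\delta_j\le r^2$. Since $H^{2/d}=(adq/\alpha)^{2c_5}$, this proves Theorem 5(a).

Theorem 2 follows by applying Lemma 13 with $N=m/k$ and $g=f$, and averaging over $V$.

**Proof of Lemma 12.** We use strong induction on $j$. Write $u=u_j$, $\delta=\delta_j$ and $s=u^{33d}$. Call a cell *heavy* if $|C|>sk$, and *light* otherwise. A *top* cell is a light cell that is the root or has a heavy parent. The top cells partition space.

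If there are any heavy cells, then each top cell has more than $\alpha sk$ points, and there are fewer heavy cells than top cells. Since $N=\delta^{-d}(u/H)^d$ and $H^d\ge b^d/\alpha$,
$$\#\{\text{heavy cells}\}\le\frac N{\alpha s}\le\delta^{-d}(bu^{32})^{-d}.\tag{4}$$

*The upper part of the tree.* A *fragment* is a pair $(C_0,Q)$, where $C_0$ is a top cell, $Q\in\mathcal P_j$, and $C_0\cap Q\cap F_j\ne\emptyset$. For a heavy cell $C$, let $\sigma(C)$ be the number of $Q\in\mathcal P_j$ such that both children of $C$ meet $Q\cap F_j$. Splitting the heavy cells one at a time shows that
$$\#\{\text{fragments}\}\le b^d\delta^{-d}+\sum_{C\text{ heavy}}\sigma(C),\tag{5}$$
because $\mathcal P_j$ has at most $b^d\delta^{-d}$ pieces.

If $\Delta(C)\le u^{32}\delta$, then $\sigma(C)\le(bu^{32})^d$ by Lemma 6. By (4), these cells contribute at most $\delta^{-d}$ to the sum. Cells that miss $F_j$ contribute nothing.

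Any remaining heavy cell $C$ contains a point $x\in F_j$ and has a rank $l<j$ with $w=\delta_l/\delta>u^{32}$. The piece $Q'\in\mathcal P_l$ containing $x$ is $j$-spread, and $C\cap K\subseteq(Q')^+$. We can choose $Q'$ before the offer at $C$ is drawn. If the rule cuts coordinate $i$, then $\sigma(C)\le M_i(Q',j)$ by (F1). So, given the offers above $C$,
$$\mathsf E\,\sigma(C)\le\Big(\mathsf E\sum_{i\text{ offered}}M_i(Q',j)^2\Big)^{1/2}\le w^{d-1/16}.$$
Since $F_j\subseteq F_l$, the expected number of such cells of rank $l$ is at most $\nu_l$. By induction, $\nu_l\le(w\delta)^{-d}(wu)^{1/32}$. Summing over the powers of two $w>u^{32}$, the expected contribution of all remaining cells is at most
$$\delta^{-d}u^{1/32}\sum_ww^{-1/32}\le47\,\delta^{-d}u^{1/32-1}\le\delta^{-d}.$$
(For $j=0$ there are no such cells, which starts the induction.) By (5), the expected number of fragments is at most $3b^d\delta^{-d}$.

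*The lower part of the tree.* Condition on the offers at the heavy cells. This fixes the fragments, while the offers at light cells remain independent and uniform.

Let $C$ be a light cell of rank $j$ containing a point $x\in F_j$. Let $C_0$ be the top cell containing $C$, and let $Q\in\mathcal P_j$ contain $x$. Then $(C_0,Q)$ is a fragment and $Q$ is separated. The set $C\cap K$ lies in $Q^+$ and has two points more than $\delta/2$ apart. So $C$ meets both pieces of some pair of $Q$.

Fix a fragment $(C_0,Q)$ and a pair $B,B'$ of $Q$. An offer includes a coordinate in which $B$ and $B'$ overlap with probability at most $\gamma q$. By (F1), the expected number of cells $h$ levels below $C_0$ that meet both pieces is at most $(1+\gamma q)^h$. By (F2), $h\le L:=33d\alpha^{-1}\ln u$. The total over all levels is therefore at most
$$(L+1)e^{\gamma qL}=(L+1)u^{33/5000}\le(L+1)u^{1/128}.$$

Multiply by the number of pairs (2) and by the expected number of fragments, and add the heavy cells (4). This gives
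$$\nu_j\le\delta^{-d}\Big(1+3b^d(3b)^{2d}(L+1)u^{1/64}\Big)\le\delta^{-d}u^{1/32},$$
as $u\ge H$. ◀

**Proof of Lemma 13.** By convexity it suffices to treat one tree. Fix $V$, and draw in advance an offer for every node of the infinite binary tree.

We first bound the measure of the leaves. By (F2) the height is at most $L=\lfloor\alpha^{-1}\ln m\rfloor$. Given the offers, consider the family of boxes obtained by choosing a path of length at most $L$ from the root, and an offered coordinate and a threshold at each step. This family contains every leaf and does not depend on the sample. It cuts out at most
$$\sum_{h\le L}(2q(2m+1))^h\le2(5qm)^L$$
subsets from any $2m$ points.

A leaf has fewer than $2k$ points. If its measure exceeds $4k/m$, then
$$\mu(C)-|C|/m>\mu(C)/2>\sqrt{k/m}\,\sqrt{\mu(C)}.$$
By Lemma 8 and (1), such a leaf exists with probability at most $8(5qm)^Le^{-k/4}\le1/m$. The error never exceeds $1$, so this event contributes at most $1/m\le1/k$.

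Outside this event, every leaf has $\mu(C)\le4k/m\le8/N$ and $\mu(C)/|C|\le4/m$. Put $\xi_t=Y_t-f(X_t)$, and let $\operatorname{avg}_C$ denote the average over the sample points in $C$. For $x\in C\cap K$,
$$\hat f(x)-f(x)=\operatorname{avg}_C\big(g(X_t)-g(x)\big)+\operatorname{avg}_C(f-g)(X_t)+(g-f)(x)+\operatorname{avg}_C\xi_t .$$
Let $W_C=|C|^{1/2}\operatorname{avg}_C\xi_t$. Squaring and integrating gives
$$\tfrac14\|\hat f-f\|_\mu^2\le8\lambda^2\,\mathrm{cost}+\frac4m\sum_t(f-g)(X_t)^2+\|f-g\|_\mu^2+\frac4m\sum_CW_C^2 .$$
The first three terms have total expectation at most $8\lambda^2Z(V)+5\|f-g\|_\mu^2$.

For the last term, condition on the $X_t$, the offers and the seed. The $\xi_t$ are then independent and centered, and each lies in an interval of length $1$. For an honest rule the partition is now fixed, so $\mathsf E\sum_CW_C^2\le m/(4k)$.

For a general rule, list the splits in depth-first order. There are fewer than $m/k$ of them, and each can divide its sample points in at most $qm$ ways. So at most $(qm)^{m/k}$ partitions of the sample can arise.

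For a fixed set of sample points, Hoeffding's lemma gives $\mathsf Ee^{\tau W_C}\le e^{\tau^2/8}$ for all real $\tau$. Averaging over a centered Gaussian $\tau$ of variance $2$ yields $\mathsf Ee^{W_C^2}\le\sqrt2$. A fixed partition therefore has $\mathsf E\exp(\sum_CW_C^2)\le2^{m/(2k)}$. Summing over the partitions and applying Jensen's inequality,
$$\mathsf E\sum_CW_C^2\le\frac mk\ln(\sqrt2\,qm).\qquad◀$$

### 3.5 Many offered coordinates

**Proof of Theorem 5(b).** Let $\beta=\alpha p$ and $\rho=N^{-\beta/(2d+1)}=N^{-\epsilon}$. Call two pieces of $\mathcal P(\rho)$ *tangled* if they overlap in more than $d$ coordinates. Since $n>d$, every piece is tangled with itself.

Fix two pieces that are not tangled. We claim that the expected number of leaves below a cell $C$ that meet both is at most $(|C|/k)^{1-\beta}$. This is clear for a leaf, and we proceed by induction on $|C|$.

With probability at least $p$, the offer contains no coordinate in which the pieces overlap. Then at most one child meets both, and it has at most $(1-\alpha)|C|$ points. In any case, concavity shows that the bounds for the two children sum to at most $2^\beta(|C|/k)^{1-\beta}$. The claim follows because
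$$p(1-\alpha)^{1-\beta}+(1-p)2^\beta\le p\big(1-\alpha(1-\beta)\big)+(1-p)(1+\beta)=1-p\beta(1-\alpha)\le1 .$$
There are at most $(b/\rho)^{2d}$ pairs of pieces, and each leaf contributes at most $1/N$ to the cost. So the leaves meeting an untangled pair have expected cost at most $(b/\rho)^{2d}N^{-\beta}=b^{2d}\rho$.

For $x\in K$, let $R(x)$ be the supremum of $\|x-y\|$ over all $y$ whose piece is tangled with the piece of $x$. Each remaining leaf satisfies $\Delta(C)\le2R(x)$ for all $x\in C\cap K$. Thus
$$Z(V)=b^{2d}\rho+4\int R(x)^2\,d\mu(x)$$
is an $N$-bound.

To bound its mean, fix $x$ and an integer $h\ge0$. At most $(b2^{h+2})^d$ pieces contain a point $y$ with $2^h\rho<\|x-y\|\le2^{h+1}\rho$. Fix one such $y$ in each. If its piece is tangled with that of $x$, then $|\langle x-y,v_i\rangle|\le2\rho$ for some $d+1$ coordinates. By Lemma 7,
$$\Pr\big(2^h\rho<R(x)\le2^{h+1}\rho\big)\le(b2^{h+2})^d\cdot2\binom n{d+1}\big(2^{2-h}\sqrt n\big)^{d+1}=C'2^{-h},$$
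where $C'$ depends only on $a,d,n$. Since $R(x)\le1$,
$$\mathsf E\,R(x)^2\le\rho^2+\sum_{h\ge0:\ 2^h\rho<1}4C'2^h\rho^2\le(1+8C')\rho.\qquad◀$$

**Proof of Theorem 3.** The bound in (a) follows from Theorem 5(b) and Lemma 13 with $g=f$. The stated rate follows because $\epsilon/(1+\epsilon)>\alpha p/(2d+2)$.

For (b), let $Z_N$ be the $N$-bound just constructed. Its expectations are summable over the powers of two $N$. Hence, for almost every $V$, we have $Z_N(V)\to0$ along the powers of two. This condition does not involve the labels or the rule.

Fix such a $V$ and apply Lemma 13 with $N$ a power of two in $[m/k,2m/k]$. For every Lipschitz $g$, the limit superior of the expected error is at most $20\|f-g\|_\mu^2$. Lipschitz functions are dense in $L^2(\mu)$, so the error tends to zero. ◀

### 3.6 Lower bounds

Both examples have nonnegative labels and a region where $f=0$. We bound the expected prediction of one tree from below on that region. The forest has the same lower bound on its expected prediction, and Jensen's inequality then bounds its squared error. We use $1-x\ge4^{-x}$ for $0\le x\le1/2$.

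**Proof of Theorem 4(a).** Let $Y$ be a fair bit, let $T$ be independent and uniform in $[0,1]$, and put
$$X=\frac Y2\,e_1+\frac{T}{2\sqrt n}(1,\dots,1).$$
The support consists of two parallel segments at distance at least $1/3$. It is $(4,1)$-homogeneous with diameter at most $1$, and $f$ is $3$-Lipschitz.

Order the sample by $T$. By Hoeffding's inequality and (1), with probability at least $1-m^2e^{-k/8}\ge1/2$, every run of at least $k$ consecutive points has mean label at least $1/4$. Fix such a sample and a point $x$ on the segment where $f=0$.

By (F2), the first coordinate is never offered on the path of $x$ with probability at least $(1-q/n)^{\alpha^{-1}\ln m}$. All other coordinates depend only on $T$. So in that case the leaf of $x$ consists of a run of at least $k$ consecutive points, and the prediction is at least $1/4$. The segment has measure $1/2$, so the expected error is at least
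$$\frac12\Big(\frac18(1-q/n)^{\alpha^{-1}\ln m}\Big)^2\ge\frac1{128}\,m^{-3q/(\alpha n)}.\qquad◀$$

**Proof of Theorem 4(b).** Let $\mu$ be uniform on the sphere of radius $1/2$ about the origin in a fixed $(d+1)$-dimensional subspace $W$. Fix a unit vector $e\in W$ and let
$$Y=f(X)=\max\big(0,\langle X,e\rangle+\tfrac14\big).$$
The rule takes the offered coordinate of smallest index and cuts at the $\lfloor|C|/2\rfloor$-th smallest value. The tree has height at most $L=\lceil\log_2m\rceil$.

Almost surely, the vectors of $W$ orthogonal to $v_1,\dots,v_d$ form a line, and this line is uniformly distributed in $W$. Let $P$ be the orthogonal projection of $W$ onto the complement of the line. With a positive probability depending only on $d$, we have $\|Pe\|\le1/4$. Fix such a basis.

Given $PX_t$, the point $X_t$ is equally likely to be either of two mirror images $y,y'$ with $y+y'=2PX_t$. Therefore
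$$\mathsf E[Y_t\mid PX_t]\ge\langle PX_t,Pe\rangle+\tfrac14\ge\tfrac18 .$$

Fix $x$ on the sphere, and let $A$ be the event that every offer on its path meets $\{1,\dots,d\}$. Then $\Pr(A)\ge(1-p)^L$. The first $d$ coordinates of $X_t$ are determined by $PX_t$. So the event $A$, and on $A$ the set of sample indices in the leaf of $x$, are determined by the offers and the points $PX_t$. It follows that the expected prediction at $x$ is at least $(1-p)^L/8\ge m^{-2p}/16$.

Finally, $f$ vanishes on a cap whose measure is positive and depends only on $d$. Squaring, integrating over this cap and averaging over the basis gives the bound $c(d)\,m^{-4p}$. ◀
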